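# Self-Poisoning of Online Centroid Anomaly Detection under the Nearest-Out Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Security analyses of online anomaly detection measure how far an attacker can move a learner from the state it would hold without interference. For the centroid learner, that state is taken to be the mean of the data. We ask whether this is correct for the nearest-out rule, in which every new point replaces its nearest neighbor in a window of $n$ points. It is not. For independent data with a smooth positive density $f$ on an interval, we prove that the window converges to the density proportional to $f^{1/4}$, on a time scale of exactly $n^3$ updates. On a sphere of any dimension $d$, with the neighbor sought in a large random subsample of the window, we prove that the limit is proportional to $f^{d/(2d+2)}$. Hence the centroid can be displaced by a constant when no attacker is present. Moreover, an attacker who contributes a small fraction $\nu$ of the traffic, and never observes the learner, can occupy a fraction of order $\nu^{d/(2d+2)}\gg\sqrt\nu$ of the window.

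## 1 Introduction

An anomaly detector that retrains on its own input must decide what to forget. Forgetting old or random points keeps the stored data representative of the stream. Forgetting the point most similar to each newcomer is attractive for a different reason: it spends little memory on near duplicates. This is the *nearest-out* rule.

The security of such choices was analyzed by Kloft and Laskov (2010), following the infinite-window analysis of Nelson and Joseph (2006). Their learner flags points farther than $r$ from the mean of its window. For the average-out rule, they show that an attacker with a fraction $\nu$ of the traffic achieves an expected displacement of at most

$$\frac{\nu}{1-\nu}\quad\text{radii.}\tag{1}$$

They let average-out stand in for nearest-out in this part of the analysis, because the two behave similarly in simulations where the attacker controls all traffic. Poisoning was later demonstrated against self-updating biometric systems (Biggio et al., 2013; Lovisotto et al., 2020).

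A more basic question appears to have been left aside: *which distribution does a nearest-out window represent when its input is just an independent sample?* Every stored point is a genuine data point, so one may expect the data distribution. However, points in sparse regions may survive longer, and their lifetimes depend on the window itself. Our main contribution is the solution of this feedback problem. In dimension $d$ it is the density

$$\rho^*=\frac{f^{\kappa}}{Z},\qquad \kappa=\frac{d}{2d+2},\qquad Z=\int f^\kappa .\tag{2}$$

The analysis has three parts.

1. *The exact rule on the line.* For $d=1$ we prove convergence to (2) from every initial window and determine the time scale.
2. *The sampled rule in all dimensions.* We prove (2), with a uniform error bound, when the nearest neighbor is sought among about $k$ random window points, with $n\to\infty$ and then $k\to\infty$.
3. *Consequences for security.* We show that (1) fails for nearest-out even at $\nu=0$, and compute the gain of an oblivious attacker.

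For the exact rule in dimension $d\ge2$, formula (2) remains a conjecture.

Section 2 specifies the models. Sections 3, 4 and 5 carry out the three parts, and Section 6 discusses related work. The longer proofs are collected in the Appendix.

## 2 Learning and Attack Models

### 2.1 Online Centroid Learner

The learner stores a window of $n$ points. We write $\mu_t$ for their empirical distribution after $t$ arrivals. The centroid is $\mathbf c_t=\int x\,d\mu_t(x)$. We consider two removal rules.

* **Nearest-out.** The arrival replaces the nearest window point.
* **Sampled nearest-out.** At each arrival, every window point is marked independently with probability $k/n$. The arrival replaces the nearest marked point, and is discarded if there is none.

The second rule equals the first for $k=n$. For small $k$ it is essentially a slowed-down random-out rule.

### 2.2 Data and Oblivious Attacks

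**Axiom 1.** *The data space $M$ is the interval $[0,1]$ or the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$. Arrivals are independent with law $P$, which has a smooth, strictly positive density $f$. No arrival is rejected as anomalous.*

The last condition holds automatically if $r$ is at least the diameter of $M$. Innocuous points are also always accepted in the model behind (1). The sphere is the natural space for normalized feature vectors, and on it Euclidean and geodesic nearest neighbors coincide.

An *oblivious attacker* mixes a fixed density $f_1$ into the innocuous density $f_0$, so that $f=(1-\nu)f_0+\nu f_1$. It therefore suffices to analyze a general $f$.

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $k$, the time or the window.

## 3 Nearest-Out Learner on the Line

### 3.1 The Limiting Window

Let $M=[0,1]$, so that $\rho^*=f^{1/4}/Z$. Let $F$ and $G$ be the distribution functions of $f$ and $\rho^*$.

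**Theorem 2.** *Consider the nearest-out learner after $t=t_n$ arrivals, as $n\to\infty$.*

*(a) If $t/n^3\to\infty$, then, uniformly over initial windows,*
$$E\sup_x\big|\mu_t[0,x]-G(x)\big|\to0 .$$

*(b) If $t/n^3\to0$ and the initial window is an independent sample from $P$, then*
$$E\sup_x\big|\mu_t[0,x]-F(x)\big|\to0 .$$

The proof does not need a formula for the stationary law. A Lyapunov function reduces the problem to the second and third moments of the gaps between stored points, and a coupling relates these moments.

### 3.2 A Lyapunov Function

Put $N=n-1$ and sort the window as $x_0\le\dots\le x_N$. An arrival in the left half of the gap $[x_{i-1},x_i]$ replaces $x_{i-1}$, and one in the right half replaces $x_i$. An arrival outside $[x_0,x_N]$ replaces the adjacent extreme point. The window thus stays sorted. Define

$$s_i=\frac iN,\qquad e_i=G(x_i)-s_i,\qquad \gamma_i=N\big(G(x_i)-G(x_{i-1})\big),$$

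and set $\gamma_i=0$ for $i\notin\{1,\dots,N\}$. For a constant $K$, let

$$\theta(y,s)=\frac{\sinh\big(K(G(y)-s)\big)}{\sqrt{f(y)}},\qquad V=\sum_{i=0}^N\int_{G^{-1}(s_i)}^{x_i}\theta(y,s_i)\,dy,\qquad b_i=\cosh(Ke_i).$$

Then $c\sum e_i^2\le V\le C\sum e_i^2$. We write $\mathcal AV$ for the expected change of $V$ in one update, given the window.

**Lemma 3.** *Fix $K$ sufficiently large, and let $H(\gamma)=\gamma^3-\frac32\gamma^2$. For every window and every $L>0$,*

$$\text{(a)}\quad \mathcal AV\le -c\big(x_0^3+(1-x_N)^3\big)+N^{-3}\sum_{i=1}^N(C-c\gamma_i^3),$$

$$\text{(b)}\quad \mathcal AV\le-\frac{KZ^2}{12N^3}\sum_{i=1}^N b_i\min\{H(\gamma_i),L\}+\frac{C_L}{N^3}.$$

*Part (a) remains true if $G$ is replaced by $F$ in all definitions.*

The proof is in Appendix B.1.

### 3.3 Gap Equilibria

On the scale of single gaps, $f$ is nearly constant. For $g\in[0,\infty)^{\mathbb Z}$, let $g^{j,\pm,\delta}$ result from moving an amount $\delta$ from $g_j$ to $g_{j\pm1}$. The local dynamics has generator

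$$\mathcal L\Phi(g)=\sum_j\int_0^{g_j/2}\Big(\Phi(g^{j,-,\delta})+\Phi(g^{j,+,\delta})-2\Phi(g)\Big)\,d\delta .$$

**Definition 4.** A *gap equilibrium* is a shift-invariant law $Q$ on $[0,\infty)^{\mathbb Z}$ such that $E_Qg_0^3<\infty$ and $E_Q\mathcal L\Phi=0$ for every bounded continuous $\Phi$ of finitely many coordinates. Its *slope* is the random variable $a=\lim_m m^{-1}\sum_{j=1}^mg_j$.

Take any initial windows and any $T=T_N$ with $T/N^3\to\infty$. Let $\bar E$ denote expectation at a time chosen uniformly from $\{0,\dots,T-1\}$. Define the law $Q_N$ of the gaps around a weighted random index by

$$E_{Q_N}\Phi=\frac{\bar E\sum_{i=1}^Nb_i\,\Phi\big((\gamma_{i+j})_{j\in\mathbb Z}\big)}{\bar E\sum_{i=1}^Nb_i}.$$

**Lemma 5.** *We have $\bar E|e_0|\to0$ and $\bar E\max_i\gamma_i=o(N)$. The laws $Q_N$ are tight, and every limit point $Q$ is a gap equilibrium with $E_Qg_0=1$ and $E_QH(g_0)\le0$.*

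**Lemma 6.** *Let $Q$ be a gap equilibrium with slope $a$, and let $a'$ be an independent copy of $a$. Then*

$$E_Qg_0^3-\tfrac32\,E_Qg_0\;E_Qg_0^2\;\ge\;\tfrac12E|a-a'|^3 .$$

These lemmas are proved in Appendices B.2 and B.3.

**Proof of Theorem 2.** (a) By Lemmas 5 and 6, every limit point of $Q_N$ has slope $1$ almost surely. Put

$$A_m=\frac1N\sum_{i=1}^N\Big|\frac1m\sum_{j=1}^m\gamma_{i+j}-1\Big| .$$

We have $1\le b_i\le\cosh K$, and the gaps have bounded third moments by (8) below. Hence, along any subsequence on which $Q_N$ converges, the ergodic theorem gives $\lim_m\limsup_N\bar EA_m=0$. Since $e_i-e_{i-1}=(\gamma_i-1)/N$,

$$\max_i|e_i|\le|e_0|+A_m+\frac{2m}N\max_i\gamma_i .$$

It follows that $\bar E\max_i|e_i|\to0$.

It remains to remove the time average. Suppose that two sorted windows satisfy $x\le y$ coordinatewise and receive the same arrival $z$. It replaces $x_i$ and $y_j$ for some $j\le i$. If $j<i$, then $x_j\le z\le y_i$. In either case the order $x\le y$ is preserved.

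Every window is therefore sandwiched between the two windows started with all points at $0$ and all points at $1$. The upper one decreases stochastically in time. Its value of $E\max_i(e_i)^+$ at time $T$ is thus at most the time average, which tends to zero. The lower one controls $E\max_i(e_i)^-$ in the same way. Finally, $\sup_x|\mu_T[0,x]-G(x)|\le\max_i|e_i|+C/N$.

(b) Replace $G$ by $F$. Initially the $F(x_i)$ are uniform order statistics, so $EV\le C$. Lemma 3(a) gives $\mathcal AV\le C/N^2$. At time $t$, therefore,

$$E\,\frac1N\sum_ie_i^2\le\frac CN+\frac{Ct}{N^3}\to0 .$$

By monotonicity of $F(x_i)$, a single $|e_i|\ge\eta$ forces $|e_j|\ge\eta/2$ for at least $\eta N/2$ indices. Hence $E\max_i|e_i|\to0$. ∎

## 4 Sampled Nearest-Out Learner in Arbitrary Dimension

### 4.1 The Limiting Window

Let $M=\mathbb S^d$ with $d\ge1$. The window is a Feller chain on a compact space, so it has a stationary law.

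**Theorem 7.** *For every $k>0$ there is a continuous probability density $\rho_k$ with the following properties.*

*(a) Under any stationary laws of the sampled nearest-out learner, the empirical distribution of the window converges weakly in probability to $\rho_k(x)\,dx$ as $n\to\infty$.*

*(b) For all sufficiently large $k$,*
$$\sup_{x\in M}\Big|\frac{\rho_k(x)}{\rho^*(x)}-1\Big|\le Ck^{-1/(2d)} .$$

For a finite measure $\sigma$ of total mass $|\sigma|$, let $\Pi_\sigma$ be a Poisson process with intensity $\sigma$. Let $Y_\sigma$ be its point nearest to an independent $X\sim P$. Let $\Lambda\sigma$ be the law of $Y_\sigma$ restricted to $\{\Pi_\sigma\neq\emptyset\}$, a measure of mass $1-e^{-|\sigma|}$. It describes the removed point when the window has distribution $\sigma/k$.

Let $B(x,s)$ denote a closed geodesic ball. If $\sigma$ has a density, the Mecke formula gives

$$\Lambda\sigma(dy)=q_\sigma(y)\,\sigma(dy),\qquad q_\sigma(y)=\int f(x)\,e^{-\sigma(B(x,\operatorname{dist}(x,y)))}\,dx .\tag{3}$$

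**Proof of Theorem 7(a).** The measure $R\sigma=\sigma-\Lambda\sigma$ is the intensity of $\Pi_\sigma$ after deletion of $Y_\sigma$. Deleting the point nearest to $X$ preserves inclusion of multisets, so $R$ is monotone. Its mass is $|R\sigma|=|\sigma|-1+e^{-|\sigma|}$.

Suppose that $|\sigma|=|\tau|=k$ and $|\sigma\wedge\tau|=k-\delta$. Both $R\sigma$ and $R\tau$ dominate $R(\sigma\wedge\tau)$, and they exceed it by mass $\delta-e^{-k}(e^\delta-1)\le(1-e^{-k})\delta$. Hence

$$\mathcal T\sigma=R\sigma+(1-e^{-k})P$$

contracts total variation by the factor $1-e^{-k}$ on measures of mass $k$. Its unique fixed point $\sigma_k$ satisfies

$$\Lambda\sigma_k=(1-e^{-k})P .\tag{4}$$

Since $\Lambda\sigma_k\ge e^{-k}\sigma_k$, it has a density $k\rho_k$. By (3), $k\rho_k=(1-e^{-k})f/q_{\sigma_k}$ is continuous.

Now let $\sigma$ be $k$ times the empirical distribution of the window, and let $\psi$ be continuous. The marked points differ in law from $\Pi_\sigma$ by at most $k^2/n$ in total variation. Thus, for fixed $k$, one update changes $\int\psi\,d\sigma$ by $O(1/n)$, with conditional mean

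$$\frac kn\int\psi\,d(\mathcal T\sigma-\sigma)+O(n^{-2}).$$

Measure time in units of $n/k$ updates. The paths are then tight and their martingale parts vanish. The map $\mathcal T$ is weakly continuous because bisectors have $P$-measure zero. Every limit path therefore solves $\dot\sigma=\mathcal T\sigma-\sigma$, that is,

$$\sigma(t)=e^{-t}\sigma(0)+\int_0^te^{s-t}\,\mathcal T\sigma(s)\,ds .$$

Grönwall's inequality gives $\|\sigma(t)-\sigma_k\|\le2k\exp(-e^{-k}t)$. A stationary limit must consequently equal $\sigma_k$. ∎

### 4.2 The Origin of the Exponent

We next show that large multiples of $\rho^*$ nearly solve (4).

**Lemma 8.** *Let $\tau=\lambda\rho^*dx$ with $\lambda\ge1$. The density of $\Lambda\tau$ is $f+O(\lambda^{-3/d})$, uniformly on $M$.*

**Proof.** Put $\varepsilon=\lambda^{-1/d}$. We first show that the density has an expansion in $\varepsilon$, and then identify the coefficients.

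In (3), use polar coordinates $x=\exp_y(s\omega)$. For $s\le1$ we have

$$f(x)\,dx=\alpha(y,\omega,s)s^{d-1}ds\,d\omega,\qquad \tau(B(x,s))=\lambda s^d\beta(y,\omega,s),$$

with smooth positive $\alpha,\beta$. Substituting $s=\varepsilon u$, the density of $\Lambda\tau$ becomes

$$\rho^*(y)\int\!\!\int_0^{1/\varepsilon}u^{d-1}\alpha(y,\omega,\varepsilon u)\,e^{-u^d\beta(y,\omega,\varepsilon u)}\,du\,d\omega+O(\lambda e^{-c\lambda}).$$

The $\varepsilon$-derivatives of the integrand are bounded by polynomials in $u$ times $e^{-cu^d}$. So the density equals $R_0+\varepsilon R_1+\varepsilon^2R_2+O(\varepsilon^3)$ uniformly, with continuous $R_j$.

For a nonempty finite set, let $Y(x)$ be its point nearest to $x$, and put $v(x)=\exp_x^{-1}Y(x)$. The function $|v|^2$ is Lipschitz with gradient $-2v$ almost everywhere. For smooth $\psi$, Taylor expansion and integration by parts give

$$\int f\,\big(\psi(Y)-\psi\big)=\frac12\int\Big(|v|^2\operatorname{div}(f\nabla\psi)+f\,\nabla^2\psi(v,v)\Big)+O\Big(\int|v|^3\Big).\tag{5}$$

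Apply this to $\Pi_\tau$, which is empty only with probability $e^{-\lambda}$. The vector $v(x)/\varepsilon$ has tails bounded by $e^{-cu^d}$. It converges in law to the point nearest to the origin in a homogeneous Poisson process of intensity $\rho^*(x)$. By isotropy and scaling, the second moment matrix of that point is a constant times $\rho^*(x)^{-2/d}I$.

By (2), $(\rho^*)^{-2/d}$ is proportional to $f^{-1/(d+1)}$. Up to $o(\varepsilon^2)$, the expectation of (5) is therefore a constant multiple of

$$\varepsilon^2\int f^{-\frac1{d+1}}\Big(\operatorname{div}(f\nabla\psi)+\frac fd\Delta\psi\Big)=\varepsilon^2\,\frac{d+1}d\int\operatorname{div}\big(f^{\frac d{d+1}}\nabla\psi\big)=0 .$$

Thus $\int\psi\,d(\Lambda\tau-P)=o(\varepsilon^2)$ for every smooth $\psi$. This forces $R_0=f$ and $R_1=R_2=0$. ∎

To conclude that $\sigma_k$ is close to $k\rho^*$, we need a stability estimate that assumes no regularity of $\sigma_k$.

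**Lemma 9.** *Let $\sigma,\tau$ have densities, and let $S$ be the set where the density of $\sigma$ is strictly larger. For every $s>0$,*

$$\Lambda\sigma(S)-\Lambda\tau(S)\ge\int f(x)\Big(1-e^{-(\sigma-\tau)^+(B(x,s))}\Big)\Pr\big(Y_\tau\in M\setminus(S\cup B(x,s))\mid X=x\big)\,dx .$$

**Proof.** Write $\Pi_\sigma=\Pi_0\cup\Pi_+$ and $\Pi_\tau=\Pi_0\cup\Pi_-$, using independent processes of intensities $\sigma\wedge\tau$ and $(\sigma-\tau)^\pm$. If $Y_\tau\in S$, then $Y_\tau\in\Pi_0$. In that case $Y_\sigma$ equals $Y_\tau$ or lies in $\Pi_+$, so $Y_\sigma\in S$.

The left side is therefore the probability that $Y_\sigma\in S$ holds and $Y_\tau\in S$ fails. This happens whenever $\Pi_+$ meets $B(X,s)$ and $Y_\tau$ lies outside $S\cup B(X,s)$. Given $X$, these two events are independent. ∎

Appendix B.4 deduces Theorem 7(b) from Lemmas 8 and 9.

## 5 Case Study: Displacement under Limited Bandwidth

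In this section, the *limiting window* is the limit in Theorem 2(a), or the iterated limit in Theorem 7. Its centroid is $\int xf^\kappa/\int f^\kappa$.

### 5.1 Displacement without an Attacker

Let $f(x)\propto e^{-8x}$ on $[0,1]$ and $r=1$, so that every arrival is accepted. The limiting window has density proportional to $e^{-2x}$. Starting from a clean sample, the centroid moves

$$\text{from}\quad\frac18-\frac1{e^8-1}\approx0.125\qquad\text{to}\qquad\frac12-\frac1{e^2-1}\approx0.343 .$$

This is a displacement of about $0.22$ radii with $\nu=0$. By (1), an optimal attacker would need more than 17% of the traffic to do the same to an average-out learner.

Theorem 2(b) explains why the effect is easy to overlook. For large $n$, it is invisible in any simulation whose length is a fixed multiple of $n$.

### 5.2 Effectiveness of an Oblivious Attack

**Corollary 10.** *Let $f=(1-\nu)f_0+\nu f_1$ with smooth densities $f_0\ge0$ and $f_1>0$. Suppose that $\Omega=\{f_0=0\}$ has positive volume. Put $Z_0=\int f_0^\kappa$ and $\mathbf m=Z_0^{-1}\int xf_0^\kappa$. As $\nu\to0$:*

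*(a) the fraction of the limiting window lying in $\Omega$ is $(1+o(1))\,\nu^\kappa Z_0^{-1}\int_\Omega f_1^\kappa$;*

*(b) its centroid is $\mathbf m+\nu^\kappa Z_0^{-1}\int_\Omega(x-\mathbf m)f_1^\kappa+o(\nu^\kappa)$.*

**Proof.** The function $\nu^{-\kappa}(f^\kappa-f_0^\kappa)$ is bounded in absolute value by $|f_1-f_0|^\kappa$. It converges pointwise to $f_1^\kappa 1_\Omega$. Both claims follow from (2) by dominated convergence. ∎

Only the attacker sends points to $\Omega$. Under oldest-out or random-out, the attacker's share of the window would be $\nu$. Here its order exceeds $\sqrt\nu$ in every dimension, and equals $\nu^{1/4}$ on the line.

## 6 Discussion and Conclusions

The nearest-out rule preserves diversity by learning a flattened version of the data density. A centroid computed from its window is in general inconsistent, and increasing $n$ only postpones the bias.

The same Markov chain is known as the greedy server policy with independent requests. Calderbank et al. (1985) studied two servers. Anagnostopoulos et al. (2010), the closest probabilistic work, analyze convergence for a fixed number of servers on a circle. We know of no earlier determination of the server density as their number grows. Replacing the most similar member of a random subsample goes back to the crowding scheme of De Jong (1975).

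Power laws of the form (2) are familiar from vector quantization. Optimal quadratic quantizers have exponent $d/(d+2)$ (Zador, 1982), and Ritter (1991) derived related exponents for self-organizing maps. Nearest-out is online quantization with learning rate one. Its fluctuations never die out, and they lead to the different exponent $d/(2d+2)$.

In anomaly detection, Chae et al. (2026) observe that memories selected for coverage attract contaminated points. Balachandran (2026) uses the term self-poisoning for another mechanism, in which a detector admits the wrong points to its memory.

Several of our tools are adapted from other settings. The passage to averaged local laws follows Guo et al. (1988). Coupling two equilibria through the squared difference of their height functions follows Funaki and Spohn (1997). That monotone mass-preserving maps are nonexpansive in $L^1$ is the principle of Crandall and Tartar (1980). The level-set iteration in Appendix B.4 is in the style of De Giorgi (1957).

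We conjecture that (2) also holds for the exact rule when $d\ge2$. Identity (5) is valid for every configuration, and scaling and local isotropy would give the same exponent. We have not proved the necessary local equilibrium, nor a bound on large empty regions. Rejection of arrivals by a small radius is also outside our analysis.

## Appendix A. Notation Summary

| Symbol | Meaning |
|---|---|
| $n$, $N$, $k$ | window size, $n-1$, mean subsample size |
| $f$, $F$ | data density and its distribution function |
| $\rho^*$, $G$ | density (2) and its distribution function |
| $e_i$, $\gamma_i$, $b_i$ | rank error, rescaled gap, weight |
| $Q$, $a$ | gap equilibrium and its slope |
| $\Lambda\sigma$ | law of the removed point under the sampled rule |
| $\nu$ | attacker's share of the traffic |

## Appendix B. Auxiliary Material and Proofs

### B.1 Proof of Lemma 3

Arrivals to the left of $x_0$ contribute $-\int_0^{x_0}\theta(y,0)F(y)\,dy\le-cx_0^3$ to $\mathcal AV$. Likewise, those to the right of $x_N$ contribute at most $-c(1-x_N)^3$.

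Let gap $i$ have length $\ell$ and midpoint $z$. By Fubini's theorem, it contributes $\Gamma_i=I+I'$, where

$$I=-\int_{x_{i-1}}^{x_i}\theta(y,s_i)\big(F(y)-F(z)\big)\,dy,$$

$$I'=\int_{x_{i-1}}^{z}\big(\theta(y,s_{i-1})-\theta(y,s_i)\big)\big(F(z)-F(y)\big)\,dy .$$

(a) Write $\theta(y)=\theta(y,s_i)$ and $b(y)=\cosh(K(G(y)-s_i))$. For large $K$ we have $\theta'\ge c_0Kb$ and $|\theta|\le C_0b$, with $c_0,C_0$ independent of $K$. Split $I$ as

$$I=-\int\big(\theta(y)-\theta(z)\big)\big(F(y)-F(z)\big)\,dy-\theta(z)\int\big(F(y)-F(z)\big)\,dy .$$

The first integrand is nonnegative, and $b(y)\ge b(z)$ on at least one half of the gap. The second integral is $O(\ell^3)$, since its linear term cancels. Thus

$$I\le(-c_1K+C_1)\,b(z)\,\ell^3$$

with $c_1,C_1$ independent of $K$. Fix $K$ so large that the bracket is negative. Since $I'\le C\ell^2/N$ and $\gamma_i$ is comparable to $N\ell$,

$$N^3\Gamma_i\le C-c\gamma_i^3 .\tag{6}$$

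This proves (a), using only that $G'$ is smooth and positive.

(b) Suppose that $\gamma_i\le L'$ for a fixed $L'$. Taylor expansion gives

$$I=-\frac{\ell^3}{12}\Big(f\theta'+\frac12f'\theta\Big)+O(N^{-4})=-\frac{Kb_i\sqrt f\,\rho^*\ell^3}{12}+O(N^{-4}),$$

$$I'=\frac{Kb_i\sqrt f\,\ell^2}{8N}+O(N^{-4}),$$

with all functions evaluated at $z$. Now $\sqrt f=Z^2(\rho^*)^2$, which is where the exponent $1/4$ enters. Also $\gamma_i=N\rho^*\ell+O(1/N)$. Hence

$$N^3\Gamma_i=-\frac{KZ^2}{12}\,b_iH(\gamma_i)+O(1/N).\tag{7}$$

Choose $L'$ so that the right side of (6) is below $-KZ^2L\cosh(K)/12$ whenever $\gamma_i>L'$. Using (6) for these gaps and (7) for the others gives (b). ∎

### B.2 Proof of Lemma 5

*Moments.* Since $0\le V\le CN$, telescoping gives $|\bar E\mathcal AV|\le CN/T=o(N^{-2})$. Lemma 3(a) yields

$$\bar E\,\frac1N\sum_i\gamma_i^3\le C,\qquad\bar E\big(x_0^3+(1-x_N)^3\big)\le CN^{-2}.\tag{8}$$

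Hence $\bar E\max_i\gamma_i\le CN^{1/3}$, and $e_0,e_N\to0$ in mean. The laws $Q_N$ are tight, and any limit $Q$ has a finite third moment. It is shift-invariant because

$$\bar E\sum_i|b_i-b_{i-1}|\le \frac CN\,\bar E\sum_i|\gamma_i-1|\le C .$$

Lemma 3(b) gives $E_Q\min\{H(g_0),L\}\le0$. Letting $L\to\infty$ gives $E_QH(g_0)\le0$.

*Mean.* Summing increments, we have

$$\sinh(Ke_N)-\sinh(Ke_0)=\frac KN\sum_{i=1}^Nb_i(\gamma_i-1)+O\Big(N^{-2}\sum_{i=1}^N(\gamma_i-1)^2\Big).$$

The left side and the error tend to zero in mean. By uniform integrability, $E_Qg_0=1$.

*Stationarity.* Let $\Phi$ be bounded and continuous, depending on the coordinates $|j|\le m$. Put

$$U_i=b_i\,\frac{\rho^*(x_i)}{f(x_i)}\,\Phi(\gamma_{i+\cdot}),\qquad U=\sum_{i=m+3}^{N-m-2}U_i,\qquad r_i=\sum_{|j|\le m+1}\gamma_{i+j}.$$

Only arrivals in the gaps counted by $r_i$ affect $U_i$. In the coordinate $NG(\cdot)$, the update differs from a time change of $\mathcal L$ in three ways.

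* The arrival density on these gaps is $f(x_i)/(N\rho^*(x_i))+O(r_i/N^2)$.
* The image of each midpoint is within $O(r_i^2/N)$ of the midpoint of the image gap.
* The factor in front of $\Phi$ changes by $O(r_i/N)$, with probability $O(r_i/N)$.

Consequently,

$$\mathcal AU_i=N^{-1}b_i\,\mathcal L\Phi(\gamma_{i+\cdot})+O(r_i^2/N^2).$$

Sum over $i$ and apply $\bar E$. The left side is $O(N/T)$. By (8), the errors and the omitted boundary indices contribute $o(1)$. The function $\mathcal L\Phi$ is continuous and grows at most linearly, so passing to the limit gives $E_Q\mathcal L\Phi=0$. ∎

### B.3 Proof of Lemma 6

*Step 1: Conditioning on the slope.* Let $a_l$ be the average of $g_{-l},\dots,g_l$, and let $\chi$ be bounded and Lipschitz. Only transfers across the two ends of this block change $a_l$. Hence

$$E_Q\big|\mathcal L(\chi(a_l)\Phi)-\chi(a_l)\mathcal L\Phi\big|=O(1/l),$$

and so $E_Q[\chi(a)\mathcal L\Phi]=0$.

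On any finite block, the stationarity condition is an equality of two finite measures. It can thus be checked on countably many $\Phi$, and it extends to bounded measurable $\Phi$. For almost every $a$, the conditional law $Q_a$ is therefore a gap equilibrium with constant slope $a$.

Put $p(a)=E_{Q_a}g_0^2$. We will show that

$$E_{Q_a}g_0^3=\tfrac32\,a\,p(a),\qquad(a-a')\big(p(a)-p(a')\big)\ge\tfrac23|a-a'|^3 .\tag{9}$$

By the first relation, the left side of the lemma equals $\frac32\operatorname{Cov}(a,p(a))=\frac34E[(a-a')(p(a)-p(a'))]$. The second relation then completes the proof.

*Step 2: A stationary process on a block.* Define a jump process on $(g_1,\dots,g_m)$ as follows. Each gap emits an amount $\delta\in[0,g_j/2]$ to each side at rate $d\delta$. Amounts leaving the block are lost. Gap $1$ receives $\delta$ from outside at rate

$$Q_a(g_0>2\delta\mid g_1,\dots,g_m)\,d\delta,$$

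and gap $m$ does so in the same way with $g_{m+1}$.

By Definition 4, the block marginal of $Q_a$ satisfies the balance equations of this process. Its mean jump rate is finite, so weighting it by the jump rate gives a finite invariant measure of the embedded chain. Poincaré recurrence then excludes explosion. The block marginal is thus a stationary law.

*Step 3: Coupling.* Start two such processes $g,g'$ from $Q_a$ and $Q_{a'}$, and put $\Delta_j=g_j-g_j'$. Their inflows from outside are not coupled. If $\Delta_j\ge0$ and $g_j$ emits $\delta$, let $g_j'$ simultaneously emit $(\delta-\Delta_j/2)^+$ to the same side. If $\Delta_j<0$, exchange the roles. Each process retains its own dynamics and remains stationary.

For $\Delta_j\ge0$, the emitted amounts differ by $\zeta=\min\{\delta,\Delta_j/2\}$. For either sign of $\Delta_j$, integrating the signed difference $\zeta$ and its square against the rate gives, for each side,

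$$J_j=\frac{g_j^2-g_j'^2}8,\qquad B_j=\frac{\min\{g_j,g_j'\}\,\Delta_j^2}8+\frac{|\Delta_j|^3}{24}.$$

It follows that

$$\Psi_j:=2J_j\Delta_j-2B_j=\Delta_j^2\Big(\frac{\max\{g_j,g_j'\}}4-\frac{|\Delta_j|}{12}\Big)\ge\frac{|\Delta_j|^3}6,\tag{10}$$

with equality if $g_j'=0$.

*Step 4: Energy balance.* For $0\le i\le m$, let $h_i=\sum_{1\le j\le i}\Delta_j$. Take weights $\varphi_i\propto i(m-i)$ with sum one, so that $\varphi_i=O(1/m)$ and $\varphi_i-\varphi_{i-1}=O(1/m^2)$. Put

$$\bar h=\sum_i\varphi_ih_i,\qquad W=\sum_i\varphi_i(h_i-\bar h)^2 .$$

Adding a constant to all $h_i$ leaves $W$ unchanged. Up to such a constant, emission from gap $j$ to the left adds $\zeta$ to $h_{j-1}$, and emission to the right subtracts $\zeta$ from $h_j$. Inflows alter only $h_0$ or $h_m$, which have weight zero.

Adding $\zeta$ to $h_i$ changes $W$ by $2\varphi_i(h_i-\bar h)\zeta+\varphi_i(1-\varphi_i)\zeta^2$. So the drift of $W$ is

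$$-\sum_{j=1}^m\varphi_j\Psi_j-2\sum_{j=1}^mJ_j(\varphi_j-\varphi_{j-1})(h_{j-1}-\bar h)+O\Big(m^{-2}\sum_{j=1}^mB_j\Big).\tag{11}$$

The $L^3$ ergodic theorem, applied to each marginal separately, gives

$$\max_j\big\|h_{j-1}-\bar h-(a-a')(j-1-m/2)\big\|_3=o(m)$$

uniformly in time. Moreover, $J_j$ is bounded in $L^{3/2}$ and has mean $(p(a)-p(a'))/8$. Summation by parts gives $\sum_j(\varphi_j-\varphi_{j-1})(j-1-m/2)=-1$. By Hölder's inequality, the expectation of (11) is

$$-\sum_j\varphi_jE\Psi_j+\tfrac14(a-a')\big(p(a)-p(a')\big)+o(1)\tag{12}$$

as $m\to\infty$, uniformly in time.

For fixed $m$, the finite third moments justify Dynkin's formula, and $EW$ is bounded in time. Hence the long-time average of (12) is zero. By (10) and Jensen's inequality, $E\Psi_j\ge|a-a'|^3/6$. Letting $m\to\infty$ proves the second relation in (9).

The same calculation applies with the trivial equilibrium $g'\equiv0$. Then $\Psi_j=g_j^3/6$, which proves the first relation. ∎

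### B.4 Proof of Theorem 7(b)

Let $k$ be large and $\varepsilon=k^{-1/d}$. Write $\sigma=\sigma_k$ and $w=\rho_k/\rho^*$. For $t\in[1/4,4]$, put $\tau_t=tk\rho^*dx$ and $S_t=\{w>t\}$. For a set, $|\cdot|$ denotes volume.

*Step 1: An inequality at each level.* By (4) and Lemma 8, $\Lambda\sigma-\Lambda\tau_t$ has density $O(\varepsilon^3)$. Its total mass is at most $e^{-k/4}$ in absolute value. Evaluating it on $S_t$ or on the complement gives

$$\Lambda\sigma(S_t)-\Lambda\tau_t(S_t)\le C\varepsilon^3m_t,\qquad m_t:=\min\{|S_t|,|S_t^c|\}+\varepsilon^{d+2}.$$

Apply Lemma 9 with $s=\varepsilon$, and let $A(x)=B(x,4\varepsilon)\setminus B(x,\varepsilon)$. The event in that lemma occurs if $\Pi_{\tau_t}$ has exactly one point in $B(x,4\varepsilon)$ and this point lies in $A(x)\setminus S_t$. Hence

$$\int\Big(1-e^{-(\sigma-\tau_t)^+(B(x,\varepsilon))}\Big)\frac{|A(x)\setminus S_t|}{\varepsilon^d}\,dx\le C\varepsilon^3m_t .\tag{13}$$

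The first factor is at least $c\varepsilon^{-d}\int_{B(x,\varepsilon)}\min\{1,(w-t)^+\}$. Write $y\sim z$ if $2\varepsilon<\operatorname{dist}(y,z)<3\varepsilon$. In that case $z\in A(x)$ for every $x\in B(y,\varepsilon)$. Therefore

$$\varepsilon^{-d}\iint_{y\sim z}\min\{1,(w(y)-t)^+\}\,1_{\{w(z)\le t\}}\,dy\,dz\le C\varepsilon^3m_t .$$

Set $\delta=\sqrt\varepsilon$ and take $u\in[1/4,3]$. Let $\tilde w$ be $w$ truncated to $[u,u+\delta]$. Integrating over $t$ in this interval and symmetrizing gives

$$\varepsilon^{-d}\iint_{y\sim z}\big(\tilde w(y)-\tilde w(z)\big)^2\le C\varepsilon^3\int_u^{u+\delta}m_t\,dt .\tag{14}$$

*Step 2: A Poincaré inequality.* Let $\omega(s)$ be the $L^2$ norm of $\tilde w(\exp_y(s\xi))-\tilde w(y)$, for a uniform unit tangent vector $(y,\xi)$. The geodesic flow preserves the uniform measure, so $\omega$ is even and subadditive.

For $0\le s\le\varepsilon/2$, use $\omega(s)\le\omega(s')+\omega(s+s')$ and average over $s'\in[2\varepsilon,5\varepsilon/2]$. This gives $\omega(s)^2\le C\varepsilon^{-1}\int_{2\varepsilon}^{3\varepsilon}\omega^2$. Any distance up to $\pi$ splits into $O(1/\varepsilon)$ such steps. Hence

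$$\iint_{M\times M}\big(\tilde w(y)-\tilde w(z)\big)^2\le C\varepsilon^{-2-d}\iint_{y\sim z}\big(\tilde w(y)-\tilde w(z)\big)^2 .$$

Combining this with (14) and dividing by $\delta^2$ yields

$$|\{w\ge u+\delta\}|\;|\{w\le u\}|\le C\sqrt\varepsilon\,\Big(\min\big\{|\{w>u\}|,\,|\{w<u+\delta\}|\big\}+\varepsilon^{d+2}\Big).\tag{15}$$

*Step 3: Iteration.* Put $\eta=(2d+4)\delta$. For $u\in[1/2,2]$ we claim:

* **(U)** If $|\{w>u\}|\le|M|/2$, then $(\sigma-\tau_{u+\eta})^+$ has mass at most $\varepsilon$.
* **(L)** If $|\{w<u\}|\le|M|/2$, then $(\tau_{u-\eta}-\sigma)^+$ has mass at most $\varepsilon$.

For (L), apply (15) at the $2d+4$ levels $u-\delta,u-2\delta,\dots,u-\eta$. Each application gains a factor $C\sqrt\varepsilon$, so $|\{w<u-\eta\}|\le C\varepsilon^{d+2}$. The missing mass is at most $Ck\varepsilon^{d+2}=C\varepsilon^2\le\varepsilon$.

For (U), the same iteration upwards gives $|S_t|\le C\varepsilon^{d+2}$ at $t=u+\eta$. We must still exclude a large mass on this small set. We now have $|A(x)\setminus S_t|\ge c\varepsilon^d$ for every $x$. Cover $M$ by balls $O_j$ of radius $\varepsilon/2$ with bounded overlap. Since $O_j\subset B(x,\varepsilon)$ for $x\in O_j$, inequality (13) gives

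$$\sum_j\min\big\{1,(\sigma-\tau_t)^+(O_j)\big\}\le C\varepsilon^5 .$$

For small $\varepsilon$ no term reaches $1$. The excess mass is thus at most $C\varepsilon^5\le\varepsilon$.

*Step 4: Conclusion.* At every level $u$, the hypothesis of (U) or of (L) holds. Since $|\sigma|=k$, the conclusion of (U) is impossible at $u=1-2\eta$, and that of (L) is impossible at $u=1+2\eta$. Consequently, for every Borel set $B$,

$$\tau_{1-3\eta}(B)-\varepsilon\le\sigma(B)\le\tau_{1+3\eta}(B)+\varepsilon .$$

By (3), this implies the pointwise bounds

$$e^{-\varepsilon}q_{\tau_{1+3\eta}}\le q_\sigma\le e^{\varepsilon}q_{\tau_{1-3\eta}} .$$

Finally, $k\rho_k=(1-e^{-k})f/q_\sigma$, while Lemma 8 gives $f/q_{\tau_t}=tk\rho^*(1+O(\varepsilon^3))$. Hence $\sup|w-1|\le C\sqrt\varepsilon=Ck^{-1/(2d)}$. ∎
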